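\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LF}{L_{\mathcal{F}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite Approximation of Quasiconvex Conditional Maps:\\ a Criterion and Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a monotone, regular, quasiconvex conditional map on an Orlicz space, with an atomless and countably generated conditioning sigma algebra. We prove that a sequence of monotone quasiconvex maps on finite partitions can converge to $\pi$ at every position if and only if $\pi$ is upper semicontinuous. The hypotheses of the Frittelli--Maggis dual representation therefore do not suffice to discretize it. We also find sharp rates for normalized H\"older maps on $L^\infty$. For cash subadditive maps, and positions in the unit ball whose value is a function of $d$ uniform factors with gradient of $L^1$ norm at most one, the minimax $L^1$ error of such approximations with $N$ cells has order $N^{-1/(2d-1)}$. For convex maps it is $O(N^{-1/d})$.
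\end{abstract}

\section{Introduction}

Quasiconvexity expresses the principle that diversification does not increase risk, and it is weaker than convexity once cash additivity is abandoned \cite{CMMM}, \cite{DrK}. The duality theory of real valued quasiconvex functions \cite{PV} and that of convex conditional maps \cite{DS} have the following common extension, due to Frittelli and Maggis. We quote it for comparison and do not use it in our proofs. The terminology is recalled in Section \ref{sec2}.

\begin{theorem}[\cite{FM}, Theorem 8]\label{FM}
If $\pi:\LF\to L^0_\G$ is monotone, quasiconvex, regular and $\sigma(\LF,\LF^*)$-lower semicontinuous, then
\begin{equation}\label{dual}
\pi(X)=\sup_{Q\in \LF^*\cap\mathcal P}R(E_Q[X|\G],Q),
\end{equation}
where $R(Y,Q):=\inf_{\xi\in\LF}\{\pi(\xi)\mid E_Q[\xi|\G]\geq_Q Y\}$.
\end{theorem}

The method of \cite{FM} is a reduction to finitely many real valued maps. For a finite partition $\Gamma\subseteq\G$ one sets
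\[
\pi_A(X):=\operatorname*{ess\,sup}_{A}\pi(X),\qquad
\pi^\Gamma(X):=\sum_{A\in\Gamma}\pi_A(X)\one_A ,
\]
and recovers a bounded $\pi(X)$ as $\inf_\Gamma\pi^\Gamma(X)$. The essential supremum is chosen because averaging over $A$ may destroy quasiconvexity (\cite{FM}, Section 4.1).

The partitions that approach this infimum are built from the level sets of $\pi(X)$, so they change with $X$. This is a drawback whenever $X$ is the unknown, as in an optimization problem. No fixed sequence $(\Gamma_n)$ works when $\G$ is atomless, even for $\pi=E[\,\cdot\,|\G]$. Indeed, some $S\in\G$ of small probability meets every cell of every $\Gamma_n$ in a non null set, and then $\pi^{\Gamma_n}(\one_S)=1$ for all $n$.

We ask whether a better choice than $\pi^\Gamma$ removes this drawback, and at what cost. As competitors we admit all \emph{schemes of size $N$}, that is, all increasing functions of $N$ real valued, monotone, quasiconvex maps fixed before $X$ is known. Our answers are as follows.

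\begin{enumerate}
\item[I] Let $\pi$ be monotone, regular and quasiconvex on an Orlicz or Morse space, with $\G$ atomless and countably generated. A convergent sequence of schemes exists exactly when $\pi$ is \emph{upper} semicontinuous (Theorem \ref{main}). For the maps of Theorem \ref{FM} on $L^p$, with $\F$ countably generated, the same condition decides whether (\ref{dual}) has a convergent discretization (Corollary \ref{cor}).

\item[II] Let $\pi$ be in addition normalized and cash subadditive on $L^\infty$, and let $|X|\le1$. If $\pi(X)$ is within $\eta$ of a step function in $L^p$, $p<\infty$, an explicit modification of $\pi^\Gamma$ has error $O(\eta^{p/(p+1)})$. For one explicit map, no scheme of any size improves this exponent (Theorem \ref{oracle}).

\item[III] Suppose moreover that $\G$ is generated by $d$ uniform factors, and that $\pi(X)$ is a function of them with gradient of $L^q$ norm at most one. We determine the order of the minimax $L^1$ error for all $d$ and all $1\le q<\infty$ (Theorem \ref{rate}). For $q=1$, accuracy $\varepsilon$ requires a size of order $\varepsilon^{-(2d-1)}$, whereas $\varepsilon^{-d}$ suffices for convex maps.
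\end{enumerate}

Results II and III are proved more generally for H\"older maps. Their lower bounds assume that $\F$ contains a fair coin toss independent of $\G$.

The closest negative results that we know concern linear aggregation. Debreu and Koopmans \cite{DK} showed that quasiconvexity of a separable sum of nonconstant terms forces all terms but one to be convex. Ararat, Bilir and Mastrogiacomo \cite{ABM} deduced that, under mild conditions, a local conditional risk measure is convex if all its positive linear scalarizations are quasiconvex. These results exclude averaging, while ours apply to nonlinear and nonlocal approximations and quantify the loss. The extension of (\ref{dual}) to modules \cite{FM2} addresses representation rather than approximation. We are not aware of an earlier criterion or rate for the present problem.

Two familiar maps satisfy the hypotheses of Theorem \ref{FM} and, by Result I, are not limits of schemes when $\G$ is atomless and countably generated.

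\begin{enumerate}
\item \textit{A solvency indicator.} For $\pi(X)=\one_{\{E[X|\G]>0\}}$ we have $\pi(1/k)=1$ and $\pi(0)=0$.

\item \textit{The exponential certainty equivalent on $L^p$, $p<\infty$.} To keep it finite, rescale it as $\pi(X)=1-(1+E[e^X|\G])^{-1}$. Its lower level sets are convex, and they are closed by Fatou's lemma. If there is a lognormal $V$ independent of $\G$, then $\pi(V/k)=1$ while $\pi(0)=1/2$.
\end{enumerate}

Section \ref{sec2} contains the definitions and the statements. Section \ref{sec3} develops the tools, and Section \ref{sec4} proves the theorems after a short outline. A technical construction and the Sobolev inequalities that we need are in the Appendix.

\section{Finite approximation}\label{sec2}

We work on a probability space $(\Omega,\F,\PP)$ with a sigma algebra $\G\subseteq\F$. Relations between random variables or events hold almost surely, and suprema and infima of families of random variables are essential ones. We write $L^0_\G$ and $\overline L^0_\G$ for the finite and the extended valued $\G$-measurable random variables. The order continuous dual of $\LF$ is $\LF^*$, and $\mathcal P$ is the set of probabilities $Q\ll\PP$, identified with their densities. A partition $\Gamma$ consists of finitely many non null sets of $\G$.

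\begin{definition}
We consider the following properties of a map $\pi:\LF\to L^0_\G$, required for all $X,Y\in\LF$.
\begin{description}
\item[(MON)] $X\le Y$ implies $\pi(X)\le\pi(Y)$.
\item[(QCO)] $\pi(\Lambda X+(1-\Lambda)Y)\le\pi(X)\vee\pi(Y)$ for $\Lambda\in L^0_\G$, $0\le\Lambda\le1$.
\item[(REG)] $\pi(X\one_A+Y\one_{A^C})=\pi(X)\one_A+\pi(Y)\one_{A^C}$ for $A\in\G$.
\item[(LSC)] $\{\xi\mid\pi(\xi)\le Z\}$ is $\sigma(\LF,\LF^*)$-closed for $Z\in L^0_\G$.
\item[(CFB)] $X_n\uparrow X$ in $\LF$ implies $\pi(X_n)\uparrow\pi(X)$.
\item[(USC)] $\pi(X+V/k)\downarrow\pi(X)$ as $k\to\infty$, for $0\le V\in\LF$.
\end{description}
\end{definition}

\begin{definition}
A \emph{scheme of size $N$} is a map
\[
\rho(X)=D(f_1(X),\dots,f_N(X)),\qquad X\in\LF,
\]
where each $f_j:\LF\to\overline\R$ is monotone increasing and quasiconvex, and $D:\overline\R^N\to\overline L^0_\G$ satisfies $D(u)\le D(v)$ whenever $u\le v$. It is a \emph{step scheme on $\Gamma$} if it has the form $\rho(X)=\sum_{A\in\Gamma}f_A(X)\one_A$, where $f_A(X)$ depends only on $X\one_A$.
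\end{definition}

Step schemes, such as $\pi^\Gamma$, are (MON), (QCO) and (REG) relative to $\sigma(\Gamma)$. General schemes need no continuity or locality. They include interpolation of cell values with nonnegative weights, and every increasing function of finitely many expectations $E_{Q_j}[X]$. In particular they include the expressions obtained from (\ref{dual}) by keeping finitely many $Q$, conditioning on a finite partition, and replacing $R(\cdot,Q)$ by any increasing function.

\subsection{The approximation theorems and their consequences}

\textbf{Standing assumptions}

\begin{description}
\item[(a)] \textit{$\LF$ is an Orlicz space $L^\Psi_\F$, or the Morse space $M^\Psi_\F$ of a finite Young function $\Psi$, with the Luxemburg norm $\|\cdot\|$. This includes $L^p_\F$ for $1\le p\le\infty$.}
\item[(b)] \textit{$\G$ is atomless and, up to null sets, countably generated.}
\item[(c)] \textit{$\pi:\LF\to L^0_\G$ is (MON), (QCO) and (REG).}
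\end{description}

A sequence $(\Gamma_n)$ is \emph{generating} if each partition refines the previous one and together they generate $\G$ up to null sets. Such sequences exist by (b).

\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}
\item[(i)] There are schemes $\rho_n$, of arbitrary finite sizes, such that $\rho_n(X)\to\pi(X)$ in probability for every $X\in\LF$.
\item[(ii)] For every generating sequence $(\Gamma_n)$ there are step schemes $\rho_n$ on $\Gamma_n$ such that $\rho_n(X)\to\pi(X)$ a.s.\ for every $X\in\LF$.
\item[(iii)] $\pi$ is (USC).
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\LF=L^p_\F$, $1\le p\le\infty$, with $\F$ countably generated up to null sets, and let $\pi$ be (LSC). Then (i)--(iii) hold if and only if the schemes in (ii) can be chosen so that their value on each cell $A$ is a finite maximum
\[
\max_j R_j(E_{Q_j}[X]),
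\]
with $R_j$ nondecreasing, $Q_j\in\LF^*\cap\mathcal P$ and $Q_j(A)=1$.
\end{corollary}

\begin{remark}\label{rem}
If $\|X_k-X\|\le4^{-k}$, then $|X_k-X|\le2^{-k}V$ with $V=\sum_k2^k|X_k-X|\in\LF$. Hence (USC) is upper semicontinuity from the norm to convergence in probability. Also, (LSC) implies (CFB): if $X_n\uparrow X$, then $X$ lies in the weak closure of $\{\pi\le\sup_n\pi(X_n)\}$. For the maps of Theorem \ref{FM}, (USC) therefore amounts to continuity.
\end{remark}

\begin{remark}
The obstruction is absent from both theories that Theorem \ref{FM} extends. A real valued monotone quasiconvex map is itself a scheme of size one. A convex $\pi$ is always (USC), because $\pi(X+V/k)\le\pi(X)+(\pi(X+V)-\pi(X))/k$.
\end{remark}

For the quantitative results we take $\LF=L^\infty_\F$ and fix $0<\alpha\le1$.

\begin{definition}
$\mathcal H_\alpha$ is the class of maps $\pi$ as in (c) such that
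\[
\pi(c)=c\quad(c\in\R),\qquad \pi(X+c)\le\pi(X)+c^\alpha\quad(X\in L^\infty_\F,\ 0\le c\le1).
\]
For $\pi\in\mathcal H_\alpha$ and a non null $A\in\G$ we set
\begin{equation}\label{hat}
\widehat\pi_A(X):=\inf\{\pi_A(X+V)\mid V\in L^\infty_\G,\ E[V|A]\ge0\},\qquad
\widehat\pi^\Gamma:=\sum_{A\in\Gamma}\widehat\pi_A\one_A .
\end{equation}
\end{definition}

Thus $\mathcal H_1$ consists of the normalized cash subadditive maps. In (\ref{hat}), cash may be moved between the scenarios of a cell before the worst case is taken. Scenario dependent allocations of a similar kind are used for systemic risk in \cite{BFFM}. If $\pi$ is cash invariant, then $\widehat\pi_A(X)=E[\pi(X)|A]$.

For the lower bounds, suppose that some $H\in\F$ is independent of $\G$ and has probability $1/2$. Put $\psi(z):=\min\{z,-(z^-)^\alpha\}$ and
\begin{equation}\label{kappa}
\kappa_\alpha(X):=E[X|\G]\vee\psi(2E[X\one_H|\G])\vee\psi(2E[X\one_{H^C}|\G]).
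\end{equation}
This is a maximum of three continuous nondecreasing functions of conditional expectations, so it satisfies the hypotheses of Theorem \ref{FM}. It belongs to $\mathcal H_\alpha$ because $\psi(z)\le z$ and $\psi(z+c)\le\psi(z)+c^\alpha$ for $0\le c\le1$.

\begin{theorem}\label{oracle}
Let $1\le p<\infty$ and $\theta:=\alpha p/(\alpha p+1)$.
\begin{enumerate}
\item[(i)] If $\pi\in\mathcal H_\alpha$, then $\widehat\pi^\Gamma$ is a step scheme. For $|X|\le1$ and every $\sigma(\Gamma)$-measurable $Y$,
\[
\|\widehat\pi^\Gamma(X)-\pi(X)\|_p\le6\,\|\pi(X)-Y\|_p^\theta .
\]
\item[(ii)] Suppose that $H$ exists. For every scheme $\rho$ and every $\eta\in(0,1]$ there are $X$ with $|X|\le1$ and a constant $y$ such that
\[
\|\kappa_\alpha(X)-y\|_p\le\eta,\qquad \|\rho(X)-\kappa_\alpha(X)\|_1\ge\eta^\theta/32 .
\]
\end{enumerate}
\end{theorem}

Now let $\G=\sigma(U)$ with $U$ uniform on $[0,1]^d$, and let $1\le q<\infty$. Denote by $\mathcal W_q(\pi)$ the set of $X$ with $|X|\le1$ such that $\pi(X)=v(U)$ for some $v\in W^{1,q}((0,1)^d)$ with $\|\nabla v\|_q\le1$. The smoothness is imposed on the function to be approximated, and not on $X$. The minimax error is
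\[
e_N(\pi):=\inf_{\rho\text{ of size }N}\ \sup_{X\in\mathcal W_q(\pi)}E|\rho(X)-\pi(X)| .
\]

\begin{theorem}\label{rate}
Suppose that $\G=\sigma(U)$ and that $H$ exists. For $N\ge2$ set
\[
\varepsilon_N:=
\begin{cases}
N^{-1/(d+(d/q-1)/\alpha)} & \text{if } q<d,\\
N^{-1/d}(\log N)^{1-1/d} & \text{if } q=d,\\
N^{-1/d} & \text{if } q>d.
\end{cases}
\]
There are constants $c,C>0$, depending only on $d,q,\alpha$, such that
\[
c\,\varepsilon_N\le e_N(\kappa_\alpha)\le\sup_{\pi\in\mathcal H_\alpha}e_N(\pi)\le C\varepsilon_N .
\]
The upper bound is achieved by $\widehat\pi^\Gamma$ on a uniform grid.
\end{theorem}

By Poincar\'e's inequality, the averages of $\pi(X)$ on a uniform grid have error $O(N^{-1/d})$ for every $q$. They are monotone in $X$, and they form a scheme when $\pi$ is convex. The slower rates for $d\ge2$ and $q\le d$ are thus the cost of preserving quasiconvexity.

\section{Preliminary results}\label{sec3}

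We often use the following consequence of (MON) and (REG): if $X\le Y$ on $A\in\G$, then $\pi(X)\le\pi(Y)$ on $A$.

\subsection{Properties of schemes}

All our lower bounds come from the next lemma. Its proof adapts the extreme point argument familiar from Lyapunov's convexity theorem \cite{L} and from integer rounding \cite{BF}.

\begin{lemma}\label{round}
Let $\rho$ be a scheme of size $N$, let $X,V\in\LF$ with $V\ge0$, and let $0<\lambda<1$. For every partition $\{B_1,\dots,B_M\}$ there is a union $S$ of at most $\lambda M+N$ of its cells such that
\[
\rho(X+V\one_S)\ge\rho(X+\lambda V).
\]
\end{lemma}

\begin{proof}
For $w\in\R^M$ put $X_w:=X+V\sum_iw_i\one_{B_i}$, and let $e:=(1,\dots,1)$. The set
\[
C_j:=\{w\in\R^M\mid f_j(X_w)<f_j(X+\lambda V)\}
\]
is convex, satisfies $C_j-\R^M_+\subseteq C_j$, and does not contain $\lambda e$. By separation in $\R^M$ there is $a_j\in\R^M_+$ with $a_j\cdot e=1$ and $a_j\cdot w\le\lambda$ on $C_j$. If $C_j$ is empty, any probability vector will do.

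Choose $\lambda'\in(\lambda,1)$ with $\lfloor\lambda'M\rfloor=\lfloor\lambda M\rfloor$. The polytope
\[
\{w\in[0,1]^M\mid a_j\cdot w=\lambda',\ j=1,\dots,N\}
\]
contains $\lambda'e$, so it has a vertex $w$ with $e\cdot w\le\lambda'M$. At most $\lfloor\lambda M\rfloor$ coordinates of $w$ equal $1$. At most $N$ lie in $(0,1)$: otherwise a nonzero vector supported on these coordinates would be orthogonal to all $a_j$, and $w$ would not be a vertex.

Let $\overline w$ be the indicator of the support of $w$, and let $S$ be the corresponding union of cells. Then $a_j\cdot\overline w\ge\lambda'>\lambda$, so $\overline w\notin C_j$. Thus $f_j(X+V\one_S)\ge f_j(X+\lambda V)$ for all $j$, and we apply $D$.
\end{proof}

\begin{lemma}\label{pair}
Suppose that $H$ exists. Let $\rho$ be a scheme of size $N$ on $L^\infty_\F$, let $0<t\le1/4$, and put $s:=t^{1/\alpha}$. Every partition with $M$ cells has a union $S$ of at most $2sM+N$ cells with the following property. For each $\G$-measurable $\varphi$ with $\one_S\le\varphi\le1$ there are $X^0,X^1$, with $|X^i|\le1$, such that
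\[
\kappa_\alpha(X^0)=0,\qquad\kappa_\alpha(X^1)=-t(1-\varphi),\qquad
\max_{i=0,1}E|\rho(X^i)-\kappa_\alpha(X^i)|\ge\frac t2\,\PP(\varphi=0).
\]
\end{lemma}

\begin{proof}
For a $\G$-measurable $z$ with $-s\le z\le1/2$, put $X[z]:=z\one_H-\one_{H^C}$. Since $E[X[z]\,|\G]\le-1/4\le\psi(z)$ and $\psi(-1)=-1$, we have $\kappa_\alpha(X[z])=-(z^-)^\alpha$.

Take $S$ from Lemma \ref{round} with $X=X[-s]$, $V=\frac12\one_H$ and $\lambda=2s$. Set
\[
X^0:=X[0],\qquad X^1:=X\big[\tfrac12\one_S-s(1-\varphi)^{1/\alpha}\big].
\]
These positions have the stated values. Moreover $X^0=X+\lambda V$ and $X^1\ge X+V\one_S$, so $\rho(X^1)\ge\rho(X^0)$. On $\{\varphi=0\}$ we have $\kappa_\alpha(X^1)=\kappa_\alpha(X^0)-t$. The two absolute errors therefore add up to at least $t$ on this event.
\end{proof}

\subsection{On the map $\widehat\pi_A$}

\begin{lemma}\label{cell}
Let $\pi\in\mathcal H_\alpha$.
\begin{enumerate}
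\item[i)] $\widehat\pi_A$ is monotone and quasiconvex, depends only on $X\one_A$, and satisfies $|\widehat\pi_A(X)|\le\|X\|_\infty$.
\item[ii)] Let $|X|\le1$, $y\in[-1,1]$ and $t>0$. If $\PP(|\pi(X)-y|>t\,|\,A)\le t^{1/\alpha}/4$, then $|\widehat\pi_A(X)-y|\le2t$.
\item[iii)] For such $X$ and $y$, and $p,\theta$ as in Theorem \ref{oracle},
\[
|\widehat\pi_A(X)-y|\le4\,E\big[|\pi(X)-y|^p\,\big|\,A\big]^{\theta/p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) The first three properties pass from $\pi_A$ to $\widehat\pi_A$, since the feasible $V$ in (\ref{hat}) form a convex set independent of $X$. The choice $V=0$ gives $\widehat\pi_A(X)\le\|X\|_\infty$. For feasible $V$ and $\delta>0$, the set $A\cap\{V\ge-\delta\}$ is not null, and on it $\pi(X+V)\ge-\|X\|_\infty-\delta$. This gives the other bound.

ii) By i) we may assume $t\le1$. Let $s:=t^{1/\alpha}$, $B:=\{|\pi(X)-y|>t\}$ and $V_0:=s\one_{B^C}-2\cdot\one_B$. Then
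\[
E[V_0|A]\ge s-(s+2)s/4>0 .
\]
On $B^C$ we have $\pi(X+V_0)\le\pi(X)+t\le y+2t$. On $B$ we have $\pi(X+V_0)\le\pi(-1)\le y$. Hence $\widehat\pi_A(X)\le y+2t$.

Conversely, let $V\in L^\infty_\G$ satisfy $\pi_A(X+V)<y-2t$. On $B^C\cap\{V\ge-s\}$ we have $\pi(X+V)\ge\pi(X-s)\ge y-2t$. On $\{V\ge2\}$ we have $\pi(X+V)\ge1\ge y$. Both events must meet $A$ in a null set, so $V\le-V_0$ on $A$. Then $E[V|A]<0$, and $V$ is not feasible.

iii) Let $\eta_A:=E[|\pi(X)-y|^p|A]^{1/p}$. If $t>2\eta_A^\theta$, then $t^{p+1/\alpha}\ge4\eta_A^p$, because $p+1/\alpha=p/\theta\ge2$. Markov's inequality gives the hypothesis of ii). Now let $t\downarrow2\eta_A^\theta$.
\end{proof}

\subsection{Convex tests for the level sets}

Describing a quasiconvex map by one convex map for each level is a standard device (see \cite{DrK}). We need these maps to be integrable, although $\pi$ satisfies no growth condition. We also need finitely many of them to control all levels above a given one. The following proposition is proved in the Appendix. Put $I:=\Q\cap(0,1]$.

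\begin{proposition}\label{tests}
Suppose that $\pi$ is (USC), $0\le\pi<1$ and $\inf_{\xi\in\LF}\pi(\xi)=0$. There are convex, (MON) and (REG) maps $g_c:\LF\to L^1_\G$, $c\in I$, with $E|g_c(X)|\le3+2\|X\|$, such that:
\begin{enumerate}
\item[i)] $\{\pi(X)<c\}\subseteq\{g_c(X)<0\}\subseteq\{\pi(X)\le c\}$ for every $X$.
\item[ii)] For each $c\in I$ there is a finite set $I_c\subseteq I\cap[c,1]$ such that, for every $c'\in I\cap[c,1]$, we have $g_{c'}\le g_b$ for some $b\in I_c$.
\item[iii)] If $\pi$ is (CFB), then so is $g_c$, and $\{\pi(X)>c\}\subseteq\{g_c(X)>0\}$.
\end{enumerate}
\end{proposition}

\section{Proof of the main results}\label{sec4}

\subsection{Outline of the proof}

By Lemma \ref{round}, a scheme reacts to the full perturbation $V$ on a suitable event of probability about $\lambda$ at least as strongly as to the perturbation $\lambda V$ everywhere. A regular map does not react at all outside that event. Taking a union of such events, one for each scheme in a subsequence, proves that (USC) is necessary.

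For sufficiency we apply average value at risk to $g_c(X)$ on each cell. This preserves convexity at each level, and martingale convergence identifies the limit.

For the rates we use the usual method of two positions that an algorithm cannot both treat correctly \cite{N}. The event of Lemma \ref{pair} is a union of $O(N)$ small cubes. The Sobolev energy needed to cut it off determines the lower bound, and the corresponding Sobolev inequality gives the matching upper bound through Lemma \ref{cell}.

\subsection{Details}

Fix an increasing homeomorphism $h:\overline\R\to[0,1]$.

\medskip

\begin{proof}[Proof of Theorem \ref{main}]
The implication (ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii). Fix $X$, $V\ge0$ and $\varepsilon\in(0,1)$. Let $Z:=\lim_k\pi(X+V/k)\ge\pi(X)$ and $\lambda_k:=\varepsilon2^{-k}$. Choose $n_1<n_2<\dots$ such that
\[
\PP\big(|h(\rho_{n_k}(X+\lambda_kV))-h(\pi(X+\lambda_kV))|>2^{-k}\big)\le2^{-k}.
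\]
By the Borel--Cantelli lemma, $\rho_{n_k}(X+\lambda_kV)\to Z$ a.s.

Let $N_k$ be the size of $\rho_{n_k}$. Since $\G$ is atomless, there is a partition into $M_k\ge N_k/\lambda_k$ cells of equal probability. Lemma \ref{round} gives $S_k\in\G$ with $\PP(S_k)\le2\lambda_k$ and $\rho_{n_k}(X+V\one_{S_k})\ge\rho_{n_k}(X+\lambda_kV)$. Put $S:=\bigcup_{k\ge1}S_k$, so that $\PP(S)\le2\varepsilon$. Schemes are monotone, hence
\[
\liminf_k\rho_{n_k}(X+V\one_S)\ge Z .
\]
By (i), $\pi(X+V\one_S)\ge Z$. By (REG), $\pi(X)\ge Z$ on $S^C$. As $\varepsilon$ is arbitrary, $Z=\pi(X)$.

(iii)$\Rightarrow$(ii). Let $m:=\inf_\xi h(\pi(\xi))$ and $\pi':=h\circ\pi-m$. The map $\pi'$ satisfies (c) and the hypotheses of Proposition \ref{tests}. Suppose that step schemes $\rho'_n$ on $\Gamma_n$ converge to $\pi'$. Then
\begin{equation}\label{back}
\rho_n:=h^{-1}\big(0\vee(\rho'_n+E[m|\sigma(\Gamma_n)])\wedge1\big)
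\end{equation}
are step schemes, and they converge to $\pi$ by martingale convergence. So we may assume that $\pi$ itself satisfies those hypotheses.

For a cell $A$ and $Z\in L^1_\G$, consider the average value at risk in the form given in \cite{RU}:
\[
T_A(Z):=\inf_{s\in\R}\big\{s+2E[(Z-s)^+|A]\big\}.
\]
It is finite, monotone and convex. If $\PP(Z\ge0|A)\ge1/2$, then the expression in braces is nonnegative for every $s$, so $T_A(Z)\ge0$. Define
\[
f_A(X):=\sup\{c\in I\mid T_A(g_c(X))\ge0\},\qquad\sup\emptyset:=0 .
\]
This map is monotone and depends only on $X\one_A$. It is quasiconvex because, for $r\ge0$,
\[
\{f_A\le r\}=\bigcap_{c\in I,\ c>r}\{X\mid T_A(g_c(X))<0\}.
\]

Fix $X$, and let $A_n$ be the cell of $\Gamma_n$ containing $\omega$. For almost every $\omega$, simultaneously for all $c\in I$ and $s\in\Q$,
\[
\PP(g_c(X)\ge0|A_n)\to\one_{\{g_c(X)\ge0\}}(\omega),\qquad
E[(g_c(X)-s)^+|A_n]\to(g_c(X)(\omega)-s)^+ .
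\]
Let $c\in I$. If $c<\pi(X)(\omega)$, then $g_c(X)(\omega)\ge0$. The first limit gives $T_{A_n}(g_c(X))\ge0$, and hence $f_{A_n}(X)\ge c$, for large $n$.

If $c>\pi(X)(\omega)$, choose a rational $s$ with $\max_{b\in I_c}g_b(X)(\omega)<s<0$. The second limit gives $T_{A_n}(g_b(X))<0$ for all $b\in I_c$ and large $n$. By Proposition \ref{tests} ii), for those $n$ the same holds at every level $c'\ge c$, so $f_{A_n}(X)\le c$. Since $0\le\pi<1$ and $f_{A_n}\ge0$, we conclude that $f_{A_n}(X)\to\pi(X)(\omega)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Only the construction under (USC) needs proof. By Remark \ref{rem}, $\pi$ is (CFB). The passage to $\pi'$ preserves (CFB), and (\ref{back}) preserves the required form. We may therefore again use the maps $g_c$ for $\pi$ itself.

We first represent $g_c$ by the scalarization argument of \cite{DS}. The functional $G(X):=E[g_c(X)]$ is convex, monotone, (CFB) and bounded on balls, hence locally Lipschitz. For $p<\infty$ it is thus weakly lower semicontinuous. For $p=\infty$, monotonicity and (CFB) make its lower level sets closed under bounded a.s.\ convergence, and convex sets with this property are $\sigma(L^\infty,L^1)$-closed \cite{De}. In both cases
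\[
G(X)=\sup\{E[ZX]-G^*(Z)\mid 0\le Z\in\LF^*,\ G^*(Z)<\infty\},
\]
where $G^*$ is the Fenchel conjugate. One countable family $(Z_i)$ suffices for all $X$. For $p>1$, take a dense subset of the graph of $G^*$ in the separable space $\LF^*\times\R$. For $p=1$, take subgradients at the points of a countable dense subset of $L^1$.

By (REG), the family $\{E[Z_i\xi|\G]-g_c(\xi)\mid\xi\in\LF\}$ is upward directed. Its supremum $\beta_i$ is therefore integrable, with $E[\beta_i]=G^*(Z_i)$. The maps $\ell_{c,i}(X):=E[Z_iX|\G]-\beta_i$ satisfy $\ell_{c,i}\le g_c$ and $\sup_iE[\ell_{c,i}(X)]=E[g_c(X)]$. Hence $\sup_i\ell_{c,i}(X)=g_c(X)$.

Enumerate the pairs $(c,i)$. For $A\in\Gamma_n$, let $f^n_A(X)$ be the largest $c$ among the first $n$ pairs for which $E[\ell_{c,i}(X)|A]>0$, or $0$ if there is none. Each such inequality either does not involve $X$, or compares $E_Q[X]$ with a constant, where $dQ/d\PP$ is proportional to $Z_i\one_A$. So $f^n_A$ has the required form.

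Fix $X$, and define $A_n$ as before. For almost every $\omega$ we argue as follows. If $c<\pi(X)(\omega)$, Proposition \ref{tests} iii) gives $i$ with $\ell_{c,i}(X)(\omega)>0$. By martingale convergence, $f^n_{A_n}(X)\ge c$ eventually. If $c>\pi(X)(\omega)$, then eventually $E[g_b(X)|A_n]<0$ for all $b\in I_c$. This implies $E[\ell_{c',i}(X)|A_n]<0$ for all $c'\ge c$ and all $i$, so $f^n_{A_n}(X)\le c$. Convergence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
(i) Lemma \ref{cell} i) shows that $\widehat\pi^\Gamma$ is a step scheme. As $|\pi(X)|\le1$, we may truncate $Y$ so that $|Y|\le1$. Then $\eta:=\|\pi(X)-Y\|_p\le2$, so $\eta\le2\eta^\theta$. Lemma \ref{cell} iii) on each cell and Jensen's inequality give $\|\widehat\pi^\Gamma(X)-Y\|_p\le4\eta^\theta$. Add the two bounds.

(ii) Let $N$ be the size of $\rho$. Apply Lemma \ref{pair} with $t=\eta^\theta/4$, a partition into $M\ge N/s$ cells of equal probability, and $\varphi=\one_S$. Then $\PP(S)\le3s\le3/4$. The variable $\kappa_\alpha(X^0)$ is constant, and
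\[
\|\kappa_\alpha(X^1)+t\|_p\le t(3s)^{1/p}\le3t^{1/\theta}\le\eta .
\]
One of the two positions has error at least $t/8=\eta^\theta/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We identify a subset $B$ of $[0,1]^d$ with the event $\{U\in B\}$. The constants $c,C$ depend only on $d,q,\alpha$ and may change from line to line. Since $e_N\le1$ and $e_N$ is nonincreasing in $N$, it suffices to treat large $N$.

\emph{Upper bound.} Let $\Gamma$ be the grid of $n^d$ cubes, where $n=\lfloor N^{1/d}\rfloor\ge3$. Let $X\in\mathcal W_q(\pi)$ and $\pi(X)=v(U)$. For $A\in\Gamma$ put
\[
y_A:=E[v(U)|A],\qquad a_A:=n^{-1}E\big[|\nabla v(U)|^q\,\big|\,A\big]^{1/q}.
\]
The average of $a_A$ over the cubes is at most $1/n$. By (\ref{P}) in the Appendix, replacing $\pi(X)$ by $y_A$ on each cube costs at most $C/n$ in $L^1$. It remains to bound the average of $\Delta_A:=|\widehat\pi_A(X)-y_A|$.

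If $q<d$, let $p=dq/(d-q)$. By (\ref{S}) and Lemma \ref{cell} iii), $\Delta_A\le Ca_A^\theta$. By Jensen's inequality the average is at most $Cn^{-\theta}$. This has the order of $\varepsilon_N$, since $d/\theta=d+(d/q-1)/\alpha$.

If $q=d\ge2$, put $t_A:=K(a_A+1/n)(\log n)^{1-1/d}$ with $K\ge1$. By (\ref{T}), if $K$ is large enough in terms of $d$ and $\alpha$, then
\[
\PP(|v(U)-y_A|>t_A\,|\,A)\le Cn^{-cK^{d/(d-1)}}\le\tfrac14n^{-1/\alpha}\le\tfrac14t_A^{1/\alpha}.
\]
Lemma \ref{cell} ii) gives $\Delta_A\le2t_A$. The average is at most $Cn^{-1}(\log n)^{1-1/d}$.

If $q>d$ or $d=1$, then (\ref{M}) and Lemma \ref{cell} ii) give $\Delta_A\le Ca_A$. The average is at most $C/n$.

\emph{Lower bound.} Let $\rho$ have size $N$. Put $t:=c_0\varepsilon_N$ and $s:=t^{1/\alpha}$, where $c_0\in(0,1]$ will be chosen at the end. Set
\[
J:=2^{d+1}+1,\qquad r:=(s/N)^{1/d},\qquad b:=\tfrac12(2JN)^{-1/d}.
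\]
The ratio $b/r$ is a constant multiple of $s^{-1/d}$. Hence, for $N$ beyond a threshold independent of $c_0$,
\[
t\le1/4,\qquad b\ge2r,\qquad\log(b/r)\ge c\log N .
\]
Apply Lemma \ref{pair} to the grid with $M=\lceil(N/s)^{1/d}\rceil^d\le2^dN/s$ cubes. The resulting set $S$ consists of at most $JN$ cubes of side at most $r$. Call their centres $x_i$.

Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,r]$ and to $0$ on $[b,\infty)$. Put $\varphi(x):=\max_i\chi(|x-x_i|_\infty)$, with $\varphi=0$ if $S$ is empty. Then $\varphi=1$ on $S$, and $\{\varphi>0\}$ has measure at most $JN(2b)^d=1/2$. Almost everywhere, the gradient of a finite maximum is the gradient of one of its terms. Thus
\[
\|\nabla\varphi\|_q^q\le CN\int_r^b|\chi'(u)|^qu^{d-1}\,du .
\]
We choose $\chi$ according to $q$.
\begin{itemize}
\item If $q<d$, let $\chi$ decrease linearly to $0$ on $[r,2r]$. Then $\|\nabla\varphi\|_q^q\le CNr^{d-q}=CN^{q/d}s^{1-q/d}$, so
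\[
t^q\|\nabla\varphi\|_q^q\le C\big(Nt^{d+(d/q-1)/\alpha}\big)^{q/d}.
\]
\item If $q=d$, let $\chi(u)=\log(b/u)/\log(b/r)$ on $[r,b]$. Then
\[
t^d\|\nabla\varphi\|_d^d\le Ct^dN(\log N)^{1-d}.
\]
\item If $q>d$, let $\chi$ be linear on $[r,b]$. Then
\[
t^q\|\nabla\varphi\|_q^q\le Ct^qNb^{d-q}\le Ct^qN^{q/d}.
\]
\end{itemize}
In each case the right hand side is at most $Cc_0^q$. Fix $c_0$ so that this is at most $1$. The positions $X^0,X^1$ that Lemma \ref{pair} associates with $\varphi(U)$ then belong to $\mathcal W_q(\kappa_\alpha)$. One of them has error at least $t/4=c_0\varepsilon_N/4$.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{tests}}

We first show that (USC), which concerns one direction at a time, yields a conditional ball inside a level set.

\begin{lemma}\label{ball}
Let $\pi$ be (USC), and let $Y\in\LF$, $c\in\R$ and $A\in\G$ satisfy $\pi(Y)<c$ on $A$. Then $A$ is a countable disjoint union of sets $A_i\in\G$ for which there are $\delta_i\in(0,1]$ such that, for every $0\le V\in\LF$,
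\[
\pi(Y+\delta_iV)\le c\quad\text{on }A_i\cap\{E[\Psi(V)|\G]\le1\}.
\]
\end{lemma}

\begin{proof}
For $k\ge1$ and $0\le V\in\LF$ put
\[
B_k(V):=A\cap\{E[\Psi(V)|\G]\le1\}\cap\{\pi(Y+4^{-k}V)>c\}.
\]
If $B=B_k(V)$, then (REG) gives $B_k(V\one_B+V'\one_{B^C})=B\cup B_k(V')$. The family is therefore upward directed in $V$. Let $B_k$ be its essential union, and choose $V_k$ with $\PP(B_k\setminus B_k(V_k))\le2^{-k}$. We may replace $V_k$ by $V_k\one_{B_k(V_k)}$. Then $E[\Psi(V_k)]\le1$, so $\|V_k\|\le1$ and $W:=\sum_k2^{-k}V_k\in\LF$.

On $B_k(V_k)$ we have $\pi(Y+2^{-k}W)>c$. By (USC), almost every point of $A$ belongs to only finitely many $B_k(V_k)$. By the Borel--Cantelli lemma, it belongs to only finitely many $B_k$. So the sets $A\setminus B_k$ cover $A$, and the assertion holds on $A\setminus B_k$ with $\delta=4^{-k}$. It remains to make these sets disjoint.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tests}]
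Divide $I$ into the blocks $\{1\}$, for $k=1$, and $I\cap[1/k,1/(k-1))$, for $k\ge2$. Fix $k$. Since $\inf_\xi\pi(\xi)=0$, countably many events $\{\pi(Y)<1/k\}$ cover $\Omega$. Lemma \ref{ball} gives disjoint sets $A_i\in\G$ covering $\Omega$, positions $Y_i\in\LF$ and numbers $\delta_i\in(0,1]$, $i\ge1$, such that for all $0\le V\in\LF$
\begin{equation}\label{safe}
\pi(Y_i+\delta_iV)\le1/k\quad\text{on }A_i\cap\{E[\Psi(V)|\G]\le1\}.
\end{equation}
In particular $\pi(Y_i)\le1/k$ on $A_i$.

Let $c$ belong to block $k$. Call a rational $t>0$ \emph{admissible} for $X$ at $\omega\in A_i$ if
\[
\pi\big(Y_i+(X-Y_i)/t\big)(\omega)\le c .
\]
Let $\mu_c(X)(\omega)$ be the infimum of the admissible $t$, and set
\[
g_c(X):=\sum_i\frac{2^{-i}\delta_i}{1+\|Y_i\|}\,(\mu_c(X)-1)\one_{A_i}.
\]
For fixed positions, each argument below uses only countably many almost sure relations.

\emph{Convexity.} The map $\mu_c$ is clearly (MON) and (REG). By (QCO) and $\pi(Y_i)\le c$ on $A_i$, every rational larger than an admissible one is admissible. Let $t_1,t_2$ be admissible for $X_1,X_2$, let $X=\lambda X_1+(1-\lambda)X_2$ with $\lambda\in[0,1]$, and let $t\ge\lambda t_1+(1-\lambda)t_2$ be rational. Then $Y_i+(X-Y_i)/t$ is a convex combination of
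\[
Y_i+(X_1-Y_i)/t_1,\qquad Y_i+(X_2-Y_i)/t_2,\qquad Y_i,
\]
the first two weights being $\lambda t_1/t$ and $(1-\lambda)t_2/t$. So $t$ is admissible for $X$, and $\mu_c$ is convex.

\emph{Integrability.} Put $a:=(1+\|X\|)(1+\|Y_i\|)$ and $Z:=E[\Psi(|X-Y_i|/a)|\G]$. Then $E[Z]\le1$. For rational $t\ge a/\delta_i$, convexity of $\Psi$ shows that $V:=|X-Y_i|/(\delta_it)$ satisfies $E[\Psi(V)|\G]\le aZ/(\delta_it)$. By (\ref{safe}) and (MON), $t$ is admissible on $A_i\cap\{aZ\le\delta_it\}$. Thus $\mu_c(X)\le a(1+Z)/\delta_i$ on $A_i$, and $E[\mu_c(X)\one_{A_i}]\le2a/\delta_i$. Summing over $i$ gives $E|g_c(X)|\le3+2\|X\|$.

i) Where $\mu_c(X)<1$, the number $1$ is admissible, so $\pi(X)\le c$. For $t=j/(j+1)$ we have
\[
Y_i+(X-Y_i)/t\le X+|X-Y_i|/j .
\]
Where $\pi(X)<c$, (USC) makes this $t$ admissible for large $j$, so $\mu_c(X)<1$.

ii) Within a block, $g_c$ is nonincreasing in $c$. Hence we may take $I_c:=\{c\}\cup\{1/k\mid1/k\ge c\}$.

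iii) Assume (CFB), and let $X_n\uparrow X$. A rational that is not admissible for $X$ is not admissible for $X_n$ when $n$ is large. Hence $\mu_c(X_n)\uparrow\mu_c(X)$. For $t=j/(j-1)$ we have
\[
Y_i+(X-Y_i)/t\ge X-|X-Y_i|/j ,
\]
and the right hand side increases to $X$. Where $\pi(X)>c$, this $t$ is not admissible for large $j$, so $\mu_c(X)>1$.
\end{proof}

\subsection{On Sobolev functions on a cube}

We used the following classical inequalities of Poincar\'e, Sobolev, Trudinger and Morrey (see \cite{GT}, Chapter 7). Let $A\subseteq\R^d$ be a cube of side $l$, and let $\langle\cdot\rangle$ denote the average over $A$. For $v\in W^{1,q}(A)$ put $y=\langle v\rangle$ and $a=l\langle|\nabla v|^q\rangle^{1/q}$. If $a=0$, then $v=y$. Otherwise, with $C$ depending only on $d$ and $q$,
\begin{align}
\langle|v-y|\rangle&\le Ca &&\text{for } q\ge1,\label{P}\\
\langle|v-y|^p\rangle^{1/p}&\le Ca &&\text{for } q<d,\ p=dq/(d-q),\label{S}\\
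\big\langle\exp\big((|v-y|/(Ca))^{d/(d-1)}\big)\big\rangle&\le C &&\text{for } q=d\ge2,\label{T}\\
|v-y|&\le Ca\ \text{ a.e.} &&\text{for } q>d\text{ or } d=1.\label{M}
\end{align}

\begin{thebibliography}{99}

\bibitem{ABM} \c{C}.~Ararat, B.~Bilir and E.~Mastrogiacomo, Decomposable sums and their implications on naturally quasiconvex risk measures, arXiv:2201.05686 (2022).

\bibitem{BF} J.~Beck and T.~Fiala, ``Integer-making'' theorems, \emph{Discrete Appl. Math.} 3 (1981), 1--8.

\bibitem{BFFM} F.~Biagini, J.-P.~Fouque, M.~Frittelli and T.~Meyer-Brandis, A unified approach to systemic risk measures via acceptance sets, \emph{Math. Finance} 29 (2019), 329--367.

\bibitem{CMMM} S.~Cerreia-Vioglio, F.~Maccheroni, M.~Marinacci and L.~Montrucchio, Risk measures: rationality and diversification, \emph{Math. Finance} 21 (2011), 743--774.

\bibitem{DK} G.~Debreu and T.~C.~Koopmans, Additively decomposed quasiconvex functions, \emph{Math. Programming} 24 (1982), 1--38.

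\bibitem{De} F.~Delbaen, Coherent risk measures on general probability spaces, in \emph{Advances in Finance and Stochastics}, Springer, 2002, 1--37.

\bibitem{DS} K.~Detlefsen and G.~Scandolo, Conditional and dynamic convex risk measures, \emph{Finance Stoch.} 9 (2005), 539--561.

\bibitem{DrK} S.~Drapeau and M.~Kupper, Risk preferences and their robust representation, \emph{Math. Oper. Res.} 38 (2013), 28--62.

\bibitem{FM} M.~Frittelli and M.~Maggis, Dual representation of quasiconvex conditional maps, arXiv:1001.3644, version dated January 20, 2010.

\bibitem{FM2} M.~Frittelli and M.~Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, arXiv:1209.0956 (2012).

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{L} J.~Lindenstrauss, A short proof of Liapounoff's convexity theorem, \emph{J. Math. Mech.} 15 (1966), 971--972.

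\bibitem{N} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.

\bibitem{PV} J.-P.~Penot and M.~Volle, On quasi-convex duality, \emph{Math. Oper. Res.} 15 (1990), 597--625.

\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev, Optimization of conditional value-at-risk, \emph{J. Risk} 2 (2000), 21--41.

\end{thebibliography}

\end{document}
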